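# The Price of Generality in Learning the Causal Graph of Markov Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**—How many more samples are needed to learn the causal graph of a Markov time series when the graph is not known to be a tree? We answer this by finding the leading constant of the minimax sample complexity for $p$ discrete processes with unknown positive kernels and bounded in-degree. Suppose that each edge carries at least $\epsilon$ nats of conditional directed information, where $1/\epsilon$ is large compared with the relaxation time. Then trees need $4\ln p/\epsilon$ samples. General graphs whose parents are detectable one at a time need $(3+2\sqrt2)\ln p/\epsilon$, about $1.457$ times as many. Without that condition, in-degree $d$ needs $(1+\sqrt{d+1})^2\ln p/\epsilon$. One polynomial-time algorithm attains all these limits, with no correlation decay and no knowledge of $\epsilon$ or of which case it faces.

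## I. INTRODUCTION

Consider $p$ discrete time series, each updated at random from its own last value and those of a few parents. Chatterjee, Rawat, Vishwanath and Sanghavi [1] gave a greedy algorithm that learns the parents from one trajectory. On trees, it used more samples in their experiments than the directed Chow–Liu algorithm [2]. They argued that a factor of $1.5$ must be lost, because a general algorithm examines triples of processes where a tree algorithm examines pairs.

This paper asks what the true factor is, and who has to pay it. Bounds up to constants cannot tell. We show that, when the weakest edge has small strength $\epsilon$, the minimax number of samples is asymptotic to

$$\left(1+\sqrt{r+\kappa}\right)^2\frac{\ln p}{\epsilon}. \tag{1}$$

Here $r$ is the number of parents that may have to be examined together before an edge shows, and about $p^\kappa$ nodes may have fewer parents than the maximum.

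Trees have $r=1$ and $\kappa=0$. Allowing arbitrary graphs with $r=1$ multiplies (1) by $(3+2\sqrt2)/4\approx1.457$, close to the figure in [1]. The cause is different, however. The whole loss comes from not knowing the in-degrees, and it already occurs for forests. Moreover, a general algorithm need not pay it on trees: ours attains the constant $4$ there.

Sections II and III give the setting and notation. Section IV describes the algorithm, Section V states the results, and Section VI compares trees with general graphs. The proofs are in Sections VII and VIII.

### A. Related Work

The guarantee in [1] has order $T\epsilon^{-2}\ln p$, up to logarithms of $1/\epsilon$, where $T$ is a mixing time. It assumes correlation decay and a condition on lagged ancestors. Quinn, Kiyavash and Coleman [3] give algorithms and sample bounds for general directed information graphs. Limit laws for plug-in tests in fixed dimension appear in [4], [5].

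For i.i.d. data, Tan, Anandkumar and Willsky [6] show that their thresholded Chow–Liu algorithm has worse error rates on forests than on trees. Bhattacharyya et al. [7] test conditional mutual information with $\tilde O(1/\epsilon)$ samples. Optimal orders of growth are known for poly-forests [8] and for certain models with feedback [9]. To our knowledge, none of this work determines the minimax constant for exact recovery.

Constants shaped like (1) are known in parametric problems. They occur in support recovery for Gaussian sequences [10], [11], where Holm's procedure [12] attains the boundary [11], and in the reliability function of very noisy channels [13]. Our converse applies the classical sphere-packing argument [14]. The main contribution is the matching upper bound: unknown kernels, feedback and strong dependence among the candidate parents cost nothing to first order.

Besides Holm's procedure, we borrow greedy entropy reduction from [15], [16], and the search for a scale at which entropy stops falling from proofs of the regularity lemma [17]. Conditioning on the predictors of a candidate cause resembles double selection [18]. Minimizing over conditioning sets comes from constraint-based discovery [19].

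## II. PROBLEM SETTING

Let $|\mathcal V|=p$, and let $\mathcal X$ be an alphabet of size $q\ge2$. We observe $X^0,\dots,X^n$ from a stationary Markov chain on $\mathcal X^{\mathcal V}$ with stationary law $\pi$ and kernel

$$\mathsf K(x,x')=\prod_{i\in\mathcal V}K_i\big(x_i'\mid x_i,x_{\mathrm{pa}(i)}\big).$$

Here $\mathrm{pa}(i)$ is the set of nodes other than $i$ on which $K_i$ depends. The causal graph $\mathcal G$ has an edge $j\to i$ for each $j\in\mathrm{pa}(i)$, and it may have cycles. The kernels are unknown, and the task is to recover $\mathcal G$ exactly.

Write $d_i=|\mathrm{pa}(i)|$ and $P_i=\mathrm{pa}(i)\cup\{i\}$. A *forest* is an acyclic graph with all $d_i\le1$, and a *tree* is a connected forest. We drop braces around single nodes.

## III. PRELIMINARIES

Entropies are in nats. As in [1], $X_i$ denotes a value at a generic time, and $X_C^{-1}$ denotes the values on $C$ one step earlier. For $C\ni i$, adding $A$ to $C$ lowers the conditional directed entropy of $i$ by

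$$I(X_i;X_A^{-1}\mid X_C^{-1})=H(X_i\mid X_C^{-1})-H(X_i\mid X_{C\cup A}^{-1}).$$

The *relaxation time* is the least $t$ such that $\mathsf K^t$ has norm at most $2/3$ on the mean-zero functions in $L^2(\pi)$. It is at most the $0.1$-mixing time used in [1]. Indeed, at that time $\mathsf K^t-\pi$ has norm at most $0.2$ on $L^\infty$ and at most $2$ on $L^1(\pi)$. By interpolation, its norm on $L^2(\pi)$ is at most $\sqrt{0.4}<2/3$.

## IV. ALGORITHM

The algorithm takes an in-degree bound $d$, an accuracy parameter $\delta$ and a number of levels $L$. The first $\lceil\delta n\rceil$ states form a *pilot block*. The last $N=n-\lceil\delta n\rceil$ transitions form the *main block*. Using plug-in entropies from the main block, define the gain

$$G_i(A\mid C)=\frac N{\ln p}\Big[\hat H(X_i\mid X_C^{-1})-\hat H(X_i\mid X_{C\cup A}^{-1})\Big].$$

**Idea:** A non-parent is exposed by a conditioning set that makes its gain small. But there are many conditioning sets, and one of them may make a true parent look weak by chance. We therefore give each node $j$ a *blanket*, a bounded set beyond which other small sets say little about $X_j$. Once the blanket is included, all tests of a true edge $j\to i$ share almost the same noise.

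There are four steps.

- **Blankets.** Start with $B_j^0=\emptyset$, and write $[A]_\ell=A\cup\bigcup_{k\in A}B_k^\ell$. For $\ell=0,\dots,L-1$ and each $j$, consider the sets $B=[A\cup j]_\ell\setminus j$ with $|A|\le2d$. Let $B_j^{\ell+1}$ be one that minimizes the same-time entropy $\hat H(X_j\mid X_B)$ in the pilot block.

- **Scoring.** Call $S$ *admissible* for $i$ if $i\in S$, $|S|\le d+1$, and $G_i(A\mid S)\le2d+3$ for all $|A|\le d$. For $j\ne i$ and $0\le\ell<L$, set
$$\sigma_{ij}^\ell=\max_{W\ni j,\ |W|\le d}\ \ \min_{S\text{ admissible},\ j\notin S}\Big\{G_i\big(j\mid[W\cup S]_\ell\setminus j\big)-|W|\Big\}, \tag{2}$$
where an empty minimum is $+\infty$. Let $s_{ik}$ be the maximum over $\ell$ of the $k$th largest of the scores $(\sigma_{ij}^\ell)_{j\ne i}$.

- **Counting.** For each round $k=1,\dots,d$, start with $U=\mathcal V$. While some $i\in U$ has $s_{ik}>\log_p|U|+2\delta$, remove it from $U$. Let $\hat d_i$ be the number of rounds in which $i$ is removed.

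- **Voting.** Output $j\to i$ if, at more than $L/2$ levels, $\sigma_{ij}^\ell$ is among the $\hat d_i$ largest scores for $i$.

Ties are broken arbitrarily. The blankets of a node are nested, and $|B_j^\ell|+1\le(2d+1)^\ell$ by induction. Every entropy thus involves boundedly many processes, and the running time is $O(np^{2d+1})$ for fixed $d,q,L$.

## V. MAIN RESULTS

### A. Assumptions

*Assumption 1:* Every $d_i$ is at most $d$, and every entry of every $K_i$ is at least $\lambda>0$.

*Assumption 2:* The relaxation time is at most $T$.

*Assumption 3 (strength $\epsilon$, order $r\le d$):* Each edge $j\to i$ has a *witness* $W$, with $j\in W\subseteq\mathrm{pa}(i)$ and $|W|\le r$, such that

$$I(X_i;X_j^{-1}\mid X_C^{-1})\ge\epsilon\quad\text{whenever}\quad(W\setminus j)\cup i\subseteq C\subseteq\mathcal V\setminus j.$$

*Assumption 4 (irregularity $\kappa\in[0,1]$):* At most $dp^\kappa$ nodes have $d_i<\max_kd_k$.

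For $r=d$, Assumption 3 says only that every edge satisfies

$$I(X_i;X_j^{-1}\mid X_{\mathcal V\setminus j}^{-1})\ge\epsilon. \tag{3}$$

To see this, take $W=\mathrm{pa}(i)$. The information is then $H(X_i\mid X_C^{-1})-H(X_i\mid X_{\mathcal V}^{-1})$, which decreases as $C$ grows. Condition (3) involves no faithfulness and allows parity interactions. For forests, it gives Assumption 3 with $r=1$.

For general graphs, the case $r=1$ is the second assumption of [1], extended to all conditioning sets. Assumption 4 is vacuous for $\kappa=1$. Out-degrees are unrestricted.

### B. Theoretical Guarantees

**Theorem V.1.** *Fix $d,\lambda,q$ and $\gamma>0$. There are $\delta,L,c_0$, depending only on these, with the following property. Suppose that Assumptions 1–3 hold, $p\ge c_0$, $\kappa\in[0,1]$, and*

$$n\ge\max\left\{(1+\gamma)\frac{(1+\sqrt{r+\kappa})^2}{\epsilon},\ c_0T\right\}\ln p.$$

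*Then, with probability at least $1-p^{-\delta/2}$:*

*(a) every edge that the algorithm outputs belongs to $\mathcal G$;*

*(b) if Assumption 4 holds, the output is $\mathcal G$;*

*(c) if the true in-degrees are used in place of the $\hat d_i$, the output is $\mathcal G$.*

The algorithm does not use $\epsilon$, $r$, $\kappa$ or $T$. Parts (a) and (c) do not need Assumption 4, so they apply to every graph with $\kappa=0$.

**Theorem V.2.** *Fix $1\le r\le d$, $\kappa\in[0,1]$, $\gamma\in(0,1)$ and $\lambda\le1/(2q)$, and let $T\ge2$. There is $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and*

$$n\le\big(1+\sqrt{r+\kappa}-\gamma\big)^2\frac{\ln p}{\epsilon},$$

*then the worst-case success probability of any estimator under Assumptions 1–4 tends to zero as $p\to\infty$. For $r=1$ the hard instances are forests, and they are trees if also $\kappa=0$. For $\kappa=0$ they all have the same in-degrees.*

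The constant has a simple reading. The square root of the gain of a weak edge is about $\sqrt{n\epsilon/\ln p}$. Among $p$ such edges, the unluckiest falls short by $1$. The nodes that lack a parent offer $p^{r+\kappa}$ spurious witnesses, and the luckiest of these reaches $\sqrt{r+\kappa}$. The number of processes in a statistic changes only the dimension of its noise, which does not affect these exponents.

## VI. COMPARISON WITH TREE LEARNING

Let $n^*$ be the least $n$ for which some estimator succeeds with probability at least $1/2$ throughout a class. Take $\lambda\le1/(2q)$ and $T\ge2$, and let $p\to\infty$ with $\epsilon T\to0$. The two theorems give the following limits.

| Class | $\lim\epsilon n^*/\ln p$ |
|---|---|
| Trees | $4$ |
| Forests | $3+2\sqrt2$ |
| In-degree at most $d$, $r=1$, in-degrees known | $4$ |
| In-degree at most $d$, $r=1$ | $3+2\sqrt2$ |
| In-degree at most $d$, condition (3) only, in-degrees known | $(1+\sqrt d)^2$ |
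| In-degree at most $d$, condition (3) only | $(1+\sqrt{d+1})^2$ |

Not knowing the in-degrees thus costs exactly as much as raising the order of interaction by one. Our algorithm attains the first row for any input $d$. In the worst case over trees, no specialized algorithm, including Chow–Liu, has a better constant.

These are minimax statements about weak edges. They do not determine the constant when $\epsilon T$ stays bounded away from zero. The proof needs very large $L$ and $c_0$, so it makes no prediction for small experiments such as those in [1].

## VII. PROOF OF THEOREM V.1

Choose $\delta$ so that $1/\delta$ is an integer and $(1-2\delta)(1+\gamma)\ge(1+2\delta)^2$. Put $\rho=\sqrt{\ln p/N}$. Since $N\ge(1-2\delta)n$ for large $c_0$, and $1+\sqrt{r+\kappa}\ge2$,

$$\sqrt\epsilon/\rho\ge1+\sqrt{r+\kappa}+4\delta. \tag{4}$$

Define

$$M=6\sqrt{(2d+3)\lambda^{-2d-1}},\qquad M'=dM\sqrt{q/\lambda}+\sqrt{2d+2},\qquad\eta=\frac{2d\ln q}{L}.$$

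Since $M'$ does not depend on $L$, we can choose $L$ so that $3M'^2\sqrt\eta\le\delta/2$. All conditioning sets below have size at most $D=(3d+1)(2d+1)^L$.

In this section, $O(\cdot)$ hides constants depending on $d,\lambda,q,\delta,L$. A term $o(1)$ tends to zero as $\min\{p,n/(T\ln p)\}\to\infty$, uniformly over processes, nodes and sets. It is therefore as small as we wish once $c_0$ is large. In particular, $\rho=o(1)$.

We first express the gains as squared Euclidean lengths. We then bound the scores of parents and of non-parents, and finally analyze counting and voting.

**Lemma VII.1.** *The following event $\mathcal E$ has probability at least $1-1/p$: for all $|A|\le D$, each configuration $x_A$ has frequency $(1+o(1))\pi(x_A)$ in both blocks. Moreover, $\pi(x_A)\ge\lambda^{|A|}$.*

*Proof:* The last claim follows from Assumption 1 and the product form of $\mathsf K$.

We use the following result of [20]. If a stationary chain $Y$ has operator norm at most $\alpha<1$ on mean-zero functions, and $f$ takes values in $[0,1]$, then for all real $s$,

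$$\mathbb E\exp\Big(s\sum_{t=1}^m\big(f(Y^t)-\mathbb Ef\big)\Big)\le\exp\Big(\frac{1+\alpha}{1-\alpha}\cdot\frac{ms^2}8\Big).$$

Apply this with $\alpha=2/3$ to each residue class modulo $T$ in a block of length $m$. Hölder's inequality bounds the moment generating function for the whole block by $\exp(5mTs^2/8)$. Hence a frequency deviates by more than $b$ with probability at most $2\exp(-2mb^2/(5T))$. Take $b$ to be a large constant times $\sqrt{T\ln p/n}$, and use a union bound over $O(p^D)$ configurations. ∎

Fix a node $i$ and write $K=K_i$. Let $R$ consist of $i$ and those parents $k$ for which changing $x_k$ alone can change an entry of $K$ by more than $M\rho$. Obtain $K^\circ$ from $K$ by freezing the parents outside $R$ at a fixed letter. Write $K_C=\mathbb E_\pi[K\mid X_C]$. Then $K^\circ$ depends on $x$ only through $x_R$, and

$$\lambda\le K^\circ\le1,\qquad|K-K^\circ|\le dM\rho,\qquad|K_C-K^\circ|\le dM\rho\quad(C\supseteq R). \tag{5}$$

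For arrays indexed by times $t$ of the main block and letters $y$, define

$$\langle f,g\rangle=\frac1{2\ln p}\sum_t\sum_y\frac{f(t,y)g(t,y)}{K^\circ(y\mid X^t)}.$$

Let $\mathcal F_C$ be the space of functions $f(x_C,y)$, viewed as arrays $f(X_C^t,y)$. Let $\Pi_C$ be the orthogonal projection onto it. These functions also have the stationary inner product $\langle f,g\rangle_\pi=(2\rho^2)^{-1}\mathbb E_\pi\sum_yfg/K^\circ$. On $\mathcal E$, for $f,g\in\mathcal F_C$ and $|C|\le D$,

$$\big|\langle f,g\rangle-\langle f,g\rangle_\pi\big|\le o(1)\|f\|_\pi\|g\|_\pi,\qquad\max|f|\le2\lambda^{-|C|/2}\rho\,\|f\|. \tag{6}$$

The second bound holds because each configuration occurs at least $N\lambda^{|C|}/2$ times. With $\|f\|_\pi$ in place of $\|f\|$, it holds deterministically.

Finally, let $e(t,y)=\mathbf 1\{X_i^{t+1}=y\}$ and $\xi=e-K$. Let $\hat K_C$ be the empirical law of $X_i^{t+1}$ given $X_C^t$. For $C\supseteq R$, the weight $K^\circ$ belongs to $\mathcal F_C$, so $\hat K_C=\Pi_Ce$.

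**Lemma VII.2.** *Let $C$ be determined by the pilot block, with $|C|\le D$. For $0\le s\le2d+2$,*

$$\mathbb P\big(\mathcal E,\ \|\Pi_C\xi\|^2>s\big)\le p^{-s+o(1)}.$$

*Proof:* Condition on the pilot block and fix a small $\beta>0$. The unit sphere of $(\mathcal F_C,\|\cdot\|_\pi)$ has a $\beta$-net with at most $(3/\beta)^{q^{D+1}}$ points. By (6), the event in question implies $\langle\xi,f\rangle\ge(1-2\beta)\sqrt s$ for some $f$ in the net.

For fixed $f$, the quantity $2\ln p\,\langle\xi,f\rangle$ is a sum of martingale differences of size $O(\rho)$. On $\mathcal E$, by (5) and (6), their conditional variances sum to at most

$$\sum_t\sum_yKf^2/(K^\circ)^2=(2+o(1))\ln p.$$

Freedman's inequality [21] states that, for martingale differences bounded by $b$, the probability that their sum is at least $z$ while their conditional variances sum to at most $v$ is at most $\exp(-z^2/(2v+2bz))$. Here it gives $p^{-(1-2\beta)^2s+o(1)}$. Sum over the net, and note that $\beta$ was arbitrary. ∎

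Call $C$ *tame* if $R\subseteq C\subseteq[A\cup P_i]_\ell$ for some $\ell<L$ and $|A|\le2d$. Let $\mathcal E'$ be the event that $\mathcal E$ holds and that $\|\Pi_C\xi\|^2\le2d+2$ for every $i$ and every tame $C$. This norm increases with $C$, and there are $O(p^{2d+1})$ choices of $(i,A,\ell)$. Hence $\mathbb P(\mathcal E')\ge1-p^{-1+o(1)}$.

**Lemma VII.3.** *On $\mathcal E'$, every tame $C$ has $\|\hat K_C-K^\circ\|\le M'$. If $C$ and $C\cup A$ are tame, then*

$$G_i(A\mid C)=\|\hat K_{C\cup A}-\hat K_C\|^2+o(1). \tag{7}$$

*If also $C\supseteq P_i$, then*

$$G_i(A\mid C)=\|\Pi_{C\cup A}\xi\|^2-\|\Pi_C\xi\|^2+o(1). \tag{8}$$

*The set $P_i$ is admissible, and every admissible set contains $R$.*

*Proof:* We have $\hat K_C-K^\circ=\Pi_C(K-K^\circ)+\Pi_C\xi$. By (5), its norm is at most $M'$. By (6), its entries are $O(\rho)$.

For distributions $\mu,\nu$ within $O(\rho)$ of $K^\circ(\cdot\mid x)$, Taylor's theorem gives

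$$\mathrm{KL}(\mu\|\nu)=(1+O(\rho))\sum_y\frac{(\mu(y)-\nu(y))^2}{2K^\circ(y\mid x)}. \tag{9}$$

The definition of the gain gives the identity

$$G_i(A\mid C)\ln p=\sum_t\mathrm{KL}\big(\hat K_{C\cup A}(\cdot\mid X^t)\,\big\|\,\hat K_C(\cdot\mid X^t)\big). \tag{10}$$

Together these prove (7). If $C\supseteq P_i$, then $\hat K_C=K+\Pi_C\xi$, and Pythagoras' theorem gives (8). In particular, $G_i(A\mid P_i)\le2d+2+o(1)$ for $|A|\le d$, so $P_i$ is admissible.

Now let $S$ be admissible and put $C=S\cup P_i$, so that $|C|\le2d+1$. Each configuration on $C$ occurs at least $N\lambda^{2d+1}/2$ times. Since $G_i(\mathrm{pa}(i)\mid S)\le2d+3$, identity (10) and Pinsker's inequality give $|\hat K_C-\hat K_S|\le M\rho/6$. By (6), $|\hat K_C-K|=|\Pi_C\xi|\le M\rho/3$.

Thus $K$ is within $M\rho/2$ of a function of $(x_S,y)$. Changing a coordinate outside $S$ changes $K$ by at most $M\rho$, so $R\subseteq S$. ∎

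Call level $\ell$ *flat* for $j$ if the pilot entropy of $X_j$ falls by at most $\eta$ when $B_j^\ell$ is replaced by $B_j^{\ell+1}$. The total fall is at most $\ln q$, so fewer than $L/(2d)$ levels are not flat for $j$. Call a level *good* for $i$ if it is flat for every parent of $i$. More than $L/2$ levels are good. Put

$$u_i^\ell=\|\Pi_{[P_i]_\ell}\xi\|.$$

The next lemma is the main step. It shows that this one quantity controls the minimum over all admissible sets in (2).

**Lemma VII.4.** *On $\mathcal E'$, if $j\in\mathrm{pa}(i)$ and $\ell$ is good for $i$, then*

$$\sqrt{\sigma_{ij}^\ell+r}\ \ge\ 1+\sqrt{r+\kappa}+3\delta-u_i^\ell.$$

*Proof:* Gains are nonnegative, so $\sigma_{ij}^\ell\ge-1$ and the left side is defined. If $j\in R$, no admissible set omits $j$, and the score is infinite. Assume that $j\notin R$. Let $W$ be the witness of $j\to i$, and set

$$F=(R\cup W\cup B_j^\ell)\setminus j,\qquad g=K_{F\cup j}-K_F.$$

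Then $g\in\mathcal F_{[P_i]_\ell}$. By (5), $\max|g|\le2dM\rho$ and $\|g\|\le2M'$. By (6), (9) and Assumption 3,

$$\|g\|^2=\rho^{-2}I(X_i;X_j^{-1}\mid X_F^{-1})+o(1)\ge\epsilon/\rho^2-o(1). \tag{11}$$

Take any admissible $S\not\ni j$, and let $C=[W\cup S]_\ell\setminus j$. Since $R\subseteq S$, we have $B_j^\ell\subseteq F\subseteq C$, and both $C$ and $C\cup j$ are tame.

We claim that $g$ is almost orthogonal to $\mathcal F_C$. The set $C$ was a candidate for $B_j^{\ell+1}$, because $|(W\cup S)\setminus j|\le2d$. Flatness and Lemma VII.1 therefore give

$$I(X_j;X_C\mid X_F)\le I(X_j;X_C\mid X_{B_j^\ell})\le\eta+o(1)\le2\eta.$$

Since $\mathbb E_\pi[g\mid X_F]=0$,

$$\mathbb E_\pi[g\mid x_C]=\sum_{x_j}g(x_F,x_j,y)\big(\pi(x_j\mid x_C)-\pi(x_j\mid x_F)\big).$$

By Pinsker's inequality, this has mean square at most $4\eta\max|g|^2$ for each $y$. Hence $\|\mathbb E_\pi[g\mid X_C]\|_\pi^2\le8\eta M'^2$. As $K^\circ\in\mathcal F_C$, this conditional expectation is the projection of $g$ onto $\mathcal F_C$ for $\langle\cdot,\cdot\rangle_\pi$. By (6),

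$$\|\Pi_Cg\|\le3M'\sqrt\eta. \tag{12}$$

Because $g\in\mathcal F_{C\cup j}$, we have $\langle\hat K_{C\cup j},g\rangle=\langle e,g\rangle$. It follows that

$$\langle\hat K_{C\cup j}-\hat K_C,g\rangle=\langle K-K^\circ,g\rangle+\langle\xi,g\rangle-\langle\hat K_C-K^\circ,\Pi_Cg\rangle.$$

We bound the three terms on the right.

- We have $\langle K-K^\circ,g\rangle_\pi=\langle K_{F\cup j}-K^\circ,g\rangle_\pi=\|g\|_\pi^2$, since $K_F-K^\circ\in\mathcal F_F$. By (6), the first term is $\|g\|^2+o(1)$.
- The second term is at least $-u_i^\ell\|g\|$, since $g\in\mathcal F_{[P_i]_\ell}$.
- The third has absolute value at most $3M'^2\sqrt\eta\le\delta/2$, by Lemma VII.3 and (12).

By (4) and (11), $\|g\|\ge1$. The Cauchy–Schwarz inequality and (7) now give

$$\sqrt{G_i(j\mid C)}\ge\|g\|-u_i^\ell-\delta/2-o(1)\ge1+\sqrt{r+\kappa}+3\delta-u_i^\ell.$$

This holds for every admissible $S\not\ni j$, and $|W|\le r$. ∎

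To control non-parents, define

$$z_i=\max_{\ell<L,\ |W|\le d}\Big\{\|\Pi_{[W\cup P_i]_\ell}\xi\|^2-|W|\Big\}.$$

The choice $W=\emptyset$ shows that $z_i\ge(u_i^\ell)^2$. Let $\mathcal V_k=\{i:d_i<k\}$.

**Lemma VII.5.** *With probability at least $1-p^{-\delta/2}$, the event $\mathcal E'$ and all of the following hold.*

*(i) For every $s\in[0,1]$, fewer than $p^{1-s}/2$ nodes have $z_i>s+2\delta$. In particular, every $z_i\le1+2\delta$.*

*(ii) For $k\le d$ and $i\in\mathcal V_k$, we have $z_i\le\log_p|\mathcal V_k|+\delta$.*

*(iii) For all $i$, $\ell$ and $j\notin P_i$,*

$$\sigma_{ij}^\ell\le z_i+o(1)\qquad\text{and}\qquad\sigma_{ij}^\ell\le\max\{z_i-(u_i^\ell)^2,\ \delta\}+o(1).$$

*Proof:* There are $O(p^w)$ pairs $(\ell,W)$ with $|W|=w$. Lemma VII.2 therefore gives

$$\mathbb P(\mathcal E,\ z_i>s)\le p^{-s+o(1)}\qquad(0\le s\le2).$$

A union bound shows that (ii) fails on $\mathcal E$ with probability at most $p^{-\delta+o(1)}$.

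By Markov's inequality, the same bound holds for the event that, for some $s\in\{0,\delta,\dots,1\}$, at least $p^{1-s}/2$ nodes have $z_i>s+\delta$. Rounding an arbitrary $s$ up to this grid gives (i).

Next, there are only $O(p^w)$ triples $(i,\ell,W)$ with $|W|=w$ for which $W$ meets $[P_i]_\ell$, and the pilot block determines them. Outside another event of probability $p^{-\delta+o(1)}$, all of them satisfy

$$\|\Pi_{[W\cup P_i]_\ell}\xi\|^2\le|W|+\delta. \tag{13}$$

For $j\notin P_i$, take $S=P_i$ in (2). By (8),

$$\sigma_{ij}^\ell\le\max_{W\ni j,\ |W|\le d}\Big\{\|\Pi_{[W\cup P_i]_\ell}\xi\|^2-\|\Pi_{[W\cup P_i]_\ell\setminus j}\xi\|^2-|W|\Big\}+o(1).$$

This gives the first bound in (iii). If $j\notin[P_i]_\ell$, the subtracted squared norm is at least $(u_i^\ell)^2$. If $j\in[P_i]_\ell$, then (13) applies. This gives the second bound. ∎

We finish the proof on the event of Lemma VII.5.

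*Ranking.* Let $\ell$ be good for $i$, let $j\in\mathrm{pa}(i)$, and write $u=u_i^\ell$. Then $u^2\le z_i\le1+2\delta$. Since $1-u\ge(1-u^2)/2$, Lemma VII.4 gives

$$\sqrt{\sigma_{ij}^\ell+r}\ge\sqrt{r+\kappa}+\tfrac12(1+6\delta-u^2).$$

The last term is positive and $r+\kappa\ge1$, so squaring yields

$$\sigma_{ij}^\ell\ge\kappa+1+6\delta-u^2. \tag{14}$$

The right side is at least $\max\{z_i-u^2,\delta\}+3\delta$. By (iii), at every good level each parent scores higher than each non-parent. Good levels are a majority. Voting therefore returns only parents when $\hat d_i\le d_i$, and returns $\mathrm{pa}(i)$ when $\hat d_i=d_i$. This proves (c).

*No in-degree is overestimated.* Fix a round $k$. If $i\in\mathcal V_k$, then at each level one of its $k$ largest scores belongs to a non-parent. By (ii) and (iii),

$$s_{ik}\le\log_p|\mathcal V_k|+\delta+o(1).$$

As long as $U\supseteq\mathcal V_k$, this is below the removal threshold. Hence no node of $\mathcal V_k$ is ever removed, and $\hat d_i\le d_i$ for all $i$. This proves (a).

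*No in-degree is underestimated.* Suppose that Assumption 4 holds and that round $k$ ends with $U\ne\mathcal V_k$. Then some node has in-degree at least $k$, so $|\mathcal V_k|\le dp^\kappa$. Write $|U|=p^\tau$ with $\tau\in[0,1]$. For each $i\in U\setminus\mathcal V_k$, inequality (14) and the stopping rule give

$$\kappa+1+6\delta-z_i\le s_{ik}\le\tau+2\delta,$$

and so $z_i\ge1-\tau+\kappa+4\delta$.

Since $z_i\le1+2\delta$, we get $\tau\ge\kappa+2\delta$. Hence $|\mathcal V_k|\le|U|/2$ for large $p$. At least $p^\tau/2$ nodes therefore have $z_i>1-\tau+2\delta$, which contradicts (i) at $s=1-\tau$. Thus round $k$ removes exactly the nodes with $d_i\ge k$, and $\hat d_i=d_i$ for all $i$. This proves (b). ∎

## VIII. PROOF OF THEOREM V.2

Put $w=r+\kappa$ and $a=1+\sqrt w-\gamma$. Extra samples can be ignored, so assume that $n=\lfloor a^2\ln p/\epsilon\rfloor$. In this section, $o(1)$ tends to zero as $p\to\infty$ and $\epsilon\to0$.

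We use the alphabet $\{\pm1\}$. For a larger alphabet, split it into two nonempty parts and replace each sign by an independent uniform letter from the corresponding part.

Nodes $1,\dots,h$, with $h=\lfloor p/2\rfloor$, form a *backbone*. The first $r$ have no parents, and backbone node $k>r$ has parents $k-r,\dots,k-1$. The other nodes are *leaves*. Independently, each leaf has no parents with probability $\beta$. Otherwise its parents are a uniform $r$-subset of the backbone. Take $\beta=0$ if $\kappa=0$, and $\beta=p^{\kappa-1}/2$ otherwise.

A node without parents is a fresh fair sign at each step. Every other node follows

$$X_i^{t+1}=Z_i^t\prod_{j\in\mathrm{pa}(i)}X_j^t,$$

where the $Z_i^t$ are independent signs of mean $\theta$. Let $\phi(\theta)=\theta^2/2+O(\theta^4)$ be $\ln2$ minus the entropy of such a sign. Choose a small $\theta>0$ with $\phi(\theta)-\phi(\theta^2)=\epsilon$, so that $\theta^2=(2+o(1))\epsilon$. These graphs have the shapes asserted in the theorem.

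**Lemma VIII.1.** *For small $\epsilon$, every such process satisfies Assumptions 1–3. Assumption 4 holds with probability tending to one.*

*Proof:* Transition probabilities are at least $(1-\theta)/(2(q-1))\ge1/(2q)$, which gives Assumption 1.

The backbone is itself a Markov chain. Its transition operator maps the character $\prod_{k\in A}x_k$ to zero if $A$ contains a node without parents, and otherwise to $\theta^{|A|}$ times a character. The nonempty parent sets have distinct largest elements, so they are linearly independent modulo $2$. Distinct nonempty sets $A$ thus give distinct nonconstant characters. Hence the uniform law is stationary for the backbone, and its operator has norm at most $\theta$ on mean-zero functions. For the full chain, $\mathsf Kf$ depends only on the backbone signs. So $\mathsf K^2$ has norm at most $\theta$ on mean-zero functions, which gives Assumption 2.

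For Assumption 3, take $W=\mathrm{pa}(i)$. Given the previous state and all other current values, any node has mean in $[-\theta,\theta]$. If $P_i\setminus j\subseteq C\subseteq\mathcal V\setminus j$, it follows that $|\mathbb E[X_i\mid X_C^{-1}]|\le\theta^2$. The information is therefore at least $\phi(\theta)-\phi(\theta^2)=\epsilon$.

For $\kappa=0$, exactly $r\le d$ nodes lack parents. For $\kappa>0$, the number of leaves without parents is binomial with mean $(1/4+o(1))p^\kappa$. Chebyshev's inequality then gives Assumption 4. ∎

Give the estimator the backbone at time $-1$ as well, and condition on the whole backbone path. Its law does not depend on the parents of the leaves. Given this path, the leaves are independent.

A leaf with no parents has the uniform law $Q$ on $\{\pm1\}^{n+1}$. A leaf with parents $A$ has the law $Q_A$ of a known word multiplied by independent signs of mean $\theta$. The posterior on graphs is a product over leaves, so the best estimator decodes each leaf separately.

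**Lemma VIII.2.** *For small $\epsilon$, large $p$ and every backbone path, every decoder for one leaf errs with probability at least $p^{-1+\gamma/2}$.*

*Proof:* We may assume that the decoder is deterministic. Let $E_A$ be the event that it outputs the $r$-set $A$. If $\beta\sum_AQ(E_A)\ge p^{-1+\gamma/2}$, we are done. Otherwise

$$\sum_AQ(E_A)\le2p^{-\kappa+\gamma/2}.$$

For $\kappa=0$, this bound holds because the events are disjoint. At least half of the $\binom hr$ sets $A$ therefore have $Q(E_A)\le p^{-w+\gamma/2+o(1)}$. Fix one of them.

Let $b=\sqrt w-\gamma/2$, and define $Q'$ like $Q_A$ but with noise of mean $\theta b/a$. Under $Q'$, the log-likelihood ratios $\ln(Q'/Q)$ and $\ln(Q'/Q_A)$ are sums of independent terms. Their means are

$$(b^2+o(1))\ln p\qquad\text{and}\qquad\big((a-b)^2+o(1)\big)\ln p,$$

and their variances are $O(\ln p)$. By Chebyshev's inequality, both are within $(\ln p)^{2/3}$ of their means on an event $J$ with $Q'(J)\to1$.

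Since $b^2<w-\gamma/2$,

$$Q'(J\cap E_A)\le p^{b^2+o(1)}Q(E_A)\to0.$$

Consequently,

$$Q_A(E_A^c)\ge p^{-(a-b)^2-o(1)}\,Q'(J\setminus E_A)=p^{-(1-\gamma/2)^2-o(1)}.$$

Such sets $A$ have total prior probability at least $1/4$, and $(1-\gamma/2)^2<1-\gamma/2$. The lemma follows. ∎

There are at least $p/2$ leaves. By Lemma VIII.2, the average success probability of any estimator is at most

$$\big(1-p^{-1+\gamma/2}\big)^{p/2}\le\exp\big(-p^{\gamma/2}/2\big).$$

By Lemma VIII.1, the random process satisfies Assumptions 1–4 with probability tending to one. The worst-case success probability over that class therefore tends to zero. ∎
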